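# Surrogate Duals with Few Constraints and Small Multipliers Leave a Gap in Every Compact Integer Formulation of Maximum Cut

Claude

*Autonomous unpublished manuscript*

The most general of Glover's surrogate duals retains several aggregated constraints and adds a Lagrangean term to the objective. We ask whether a well-chosen formulation of a hard problem can remove the gap of this dual while keeping the surrogate problem small enough for dynamic programming. For maximum cut the answer is no, and the proof needs no complexity assumption. Consider any pure integer linear formulation for graphs on $n$ vertices whose constraints do not depend on the graph, and whose dimensions, constraint data and variable bounds are at most $2^{n^c}$, where $c>0$ is an absolute constant. For large $n$ divisible by 8, some unweighted graph has a duality gap of at least $n^c$ for every choice of at most $n^c$ surrogate constraints with integer multipliers at most $2^{n^c}$. The surrogate problem keeps integrality and the variable bounds, the Lagrangean weights may have any magnitude, and all multipliers may depend on the graph. We give corresponding results for the traveling salesman problem, for group duals of bounded order, and for branching of bounded depth. The proof rests on a concentration theorem for near-optimal solutions of 0–1 equations with few subset sums.

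A DUALITY gap belongs to a formulation rather than to a problem. New variables and redundant constraints may shrink it, so an example with a large gap shows only that one way of writing the problem is weak. To find the limits of a duality theory, one must consider all ways of writing the problem.

For the Lagrangean dual this has been done. When only integrality and bounds are retained, that dual has the value of the linear programming relaxation, and every linear program that solves all instances of maximum cut on $n$ vertices is known to be exponentially large.

Surrogate duality was developed by Glover [12] for problems in which the Lagrangean gap is too large. The linear programming bounds do not apply to it, because each choice of surrogate multipliers defines a different relaxation and the choice is made after the objective is known. Indeed, one surrogate constraint and a Lagrangean term can close the gap completely if the multipliers are large enough. The surrogate problem is then as hard as the original one. The question is whether reformulation allows the same result with a tractable surrogate problem.

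We show that it does not, when tractability is obtained by limiting the number of surrogate constraints and the size of the integers in them. The bound holds for every pure integer formulation of maximum cut of moderate size whose constraints are independent of the graph.

## 1. FORMULATIONS AND THEIR SURROGATE DUALS

We consider the primal problem

$$P:\ \min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=Mx-b\le 0 .$$

Here $X=\{x\in\mathbb Z^p:0\le x_j\le U_j\}$, the data $M,b,U$ are integral, there are $m$ constraints, and $f$ is affine. An equation is written as two inequalities. For a nonnegative $k\times m$ matrix $u$ and a nonnegative vector $z$, the surrogate problem of [12, Section 4] has the value

$$s(u,z)=\min\{f(x)+zg(x):\ x\in X,\ ug(x)\le0\}.$$

This is at most the optimal value $v$ of $P$, and we call $v-s(u,z)$ the *gap* at $(u,z)$. The case $u=0$ gives the Lagrangean dual. The case $k=1$, $z=0$ gives the ordinary surrogate dual.

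A *formulation of maximum cut* on the vertex set $[n]=\{1,\dots,n\}$ consists of the following.

(i) A box $X$ and constraints $g(x)\le0$ as above.

(ii) A feasible point $x^S$ for each $S\subseteq[n]$.

(iii) For each graph $H$ on $[n]$, an affine objective $f_H$ such that $-f_H(x^S)$ is the number of edges cut by $S$, and such that $P$ attains its minimum at one of the points $x^S$.

Only the objective depends on the graph. The variables may be arbitrary functions of $S$, the objective may have arbitrary real coefficients, and nothing need be efficiently computable. The *size* of the formulation is the largest of $p$, $m$, the bounds $U_j$, and the absolute values of the entries of $M$ and $b$.

Finally, a pair $(u,z)$ is *$t$-limited* if $u$ has at most $t$ rows and its entries are integers not exceeding $2^t$. No restriction beyond $z\ge0$ is placed on $z$. If the formulation has size at most $2^t$, then $s(u,z)$ can be found by dynamic programming over the partial sums of $uMx$ in $2^{O(t^2)}$ operations.

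## 2. BACKGROUND AND PLAN OF THE PROOF

Surrogate constraints originate in [11], and Greenberg and Pierskalla [15] showed that their dual is at least as strong as the Lagrangean dual. Glover [12] characterized the absence of a gap for $s(u,z)$. Karwan and Rardin [16] showed that this function need not be quasiconcave. Müller et al. [19] gave a method for optimizing several surrogate constraints, and Dokka, Letchford and Mansoor [7] studied the complexity of the surrogate dual. The group relaxation of Gomory [14] and the dual of Bell and Shapiro [2] aggregate constraints into congruences. These works take the formulation as given. So do the lower bounds for cutting planes and branching of Pudlák [21] and of Gläser and Pfetsch [10].

The study of all linear formulations at once is due to Yannakakis [26]. Fiorini, Massar, Pokutta, Tiwary and de Wolf [9] proved superpolynomial bounds for the cut and traveling salesman polytopes, and Rothvoss [23] proved an exponential bound for matching. Bounds for approximate formulations appear in [4, 6, 17], and our definition of a formulation is modeled on [6]. Cevallos, Weltge and Zenklusen [5] bound the number of integer variables in compact mixed integer formulations. In each of these results one feasible region must serve all objectives.

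Surrogate constraints escape this requirement, as matching illustrates. Suppose we maximize the number of matching edges inside an odd vertex set $S$. A linear program that is exact for every such $S$ has exponential size [23]. Yet the sum of the degree constraints over $S$ is a single surrogate constraint with no gap. We know of no earlier unconditional bound for $s(u,z)$ that holds over all compact formulations.

Our proof compares two distributions of feasible points, one optimal and one slightly worse. A lemma of Razborov [22], which also underlies [4, 9], implies that no condition on a few variables can separate them. We show that a surrogate problem with a small gap would supply such a condition.

To see why, take an optimal point $y$ and a worse point $y'$, and add slack variables. For every positive integer $T$, the integer vector $y+T(y-y')$ satisfies the aggregated equations and is better than optimal. It is excluded only by the bounds on the variables. We show that, after suitable conditioning, the violated bounds can be repaired at small cost without disturbing the aggregated equations. If both distributions survive the conditioning, the gap must therefore be large.

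The repair uses several known devices: the pigeonhole argument on subset sums of Eisenbrand and Shmonin [8], the center of gravity method [20], the normalization of Lewis [18], and its geodesically convex form [25]. Reweighting a distribution by a nonnegative polynomial to make it concentrate was used, for another purpose, by Barak, Kothari and Steurer [1].

## 3. FUNDAMENTAL RESULTS ON THE DUALITY GAP

We state the results here. Section 4 develops the general theorem behind them, and Section 5 completes the proofs.

**THEOREM 1.** *There is a constant $c>0$ with the following property. Let $n$ be a sufficiently large multiple of 8, and take any formulation of maximum cut on $[n]$ of size at most $2^{n^c}$. Then there is a graph for which*

$$v-s(u,z)\ge n^c\quad\text{for every } n^c\text{-limited pair }(u,z).$$

*In fact, let $H_A$ be the union of the complete graphs on $A$ and on $[n]\setminus A$. Then $H_A$ has this property for all but a fraction $2^{-cn}$ of the sets $A$ with $n/2$ elements.*

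In particular, no formulation of polynomial size closes every gap with a fixed number of surrogate constraints and polynomially bounded multipliers. Since the gap exceeds 1, rounding the dual bound does not help. The graphs $H_A$ are all isomorphic and are trivial to solve. The theorem says that a formulation cannot anticipate which labeling it will be given.

Neither restriction on $u$ can be omitted, as classical aggregation of equations shows (see [13]). Use 0–1 variables and the $q=\binom n2$ equations

$$x_i+x_j-x'_{ij}-2x''_{ij}=0,\qquad i<j,$$

with $f_H=-\sum_{ij\in H}x'_{ij}$. Retaining all $2q$ inequalities closes the gap with multipliers 0 and 1.

Alternatively, call the left sides $e_0,\dots,e_{q-1}$ and put $R=\sum_l4^le_l$. Since $|e_l|\le3$, we have $R=0$ only if every $e_l=0$. Take $R\le0$ as the sole surrogate constraint and $-qR$ as the Lagrangean term. An infeasible point with $R\le0$ pays a penalty of at least $q$, so again the gap is closed.

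Thus the least $t$ for which a formulation of polynomial size closes all gaps with $t$-limited pairs lies between $n^c$ and $n^2$.

The conclusion of Theorem 1 survives two natural changes of the dual.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, and for the same fraction of the graphs $H_A$, the following hold.*

*(a) For every homomorphism $\chi$ from $\mathbb Z^m$ to an abelian group of order at most $2^{n^c}$, and every $z\in\mathbb R^m$,*

$$\inf\{f(x)+z(g(x)+t):\ x\in X,\ t\in\mathbb Z^m_+,\ \chi(g(x)+t)=0\}\le v-n^c .$$

*(b) Every tree of depth at most $n^c$ that branches on disjunctions "$x_j\le l$ or $x_j\ge l+1$", with $l$ integral, has a leaf on whose box $s(u,z)\le v-n^c$ for all $n^c$-limited pairs.*

Define formulations of the traveling salesman problem as in Section 1, with a feasible point for each tour and an objective for each vector of integer edge costs.

**COROLLARY 2.** *There is a constant $c'>0$ such that, for infinitely many $q$, every formulation of the traveling salesman problem on $q$ cities of size at most $2^{q^{c'}}$ has an instance whose gap is at least $q^{c'}$ at all $q^{c'}$-limited pairs.*

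## 4. NEAR-OPTIMAL SOLUTIONS OF A SURROGATE PROBLEM

This section makes no reference to cuts. Throughout, $h$ is an integer exceeding a suitable absolute constant, and $N\le e^h$. The symbol $\mathrm{poly}(h)$ denotes a bound $h^K$ with $K$ an absolute constant. We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Products of vectors are dot products.

A *pattern* assigns values to some coordinates of $y\in\{0,1\}^N$, and its *width* is the number of these coordinates. We identify a pattern with its indicator function. A *test of degree $D$* is a nonnegative combination $\tau$ of patterns of width at most $D$ such that $\tau\le1$ on $\{0,1\}^N$. Each coefficient in such a combination is at most 1.

If $\mu$ is a probability distribution and $E_\mu\tau\ge e^{-D}$, we call $\tau$ a *$D$-test for $\mu$*. We then put $\mu_\tau(y)=\tau(y)\mu(y)/E_\mu\tau$. If $\tau'$ is a $D'$-test for $\mu_\tau$, then $\tau\tau'$ is a $(D+D')$-test for $\mu$, and every event $\mathcal E$ satisfies

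$$\mu_{\tau\tau'}(\mathcal E)\le e^{D'}\mu_\tau(\mathcal E).\tag{1}$$

Let $\gamma_0,\gamma_1,\dots,\gamma_N$ belong to an abelian group, and put $\gamma(y)=\sum_{i\ge1}y_i\gamma_i$. Let $w(y)=w_0+\sum_{i\ge1}w_iy_i$ have real coefficients, and define

$$F=\{y\in\{0,1\}^N:\ \gamma(y)=\gamma_0\}.$$

**CONCENTRATION THEOREM.** *Assume that $\gamma$ takes at most $2^h$ values on $\{0,1\}^N$. Let $G>0$, and let $\mu$ be a distribution on the points $y\in F$ with $w(y)\le\min_Fw+G$. Then there is a $\mathrm{poly}(h)$-test $\tau$ for $\mu$ such that, with $\mu_\tau$-probability at least $1-e^{-h}$, the value $w(y)$ lies in a fixed interval of length $G/h$.*

The proof requires three lemmas. The first sets aside a few coordinates that can correct rounding errors in all the others.

**ABSORPTION LEMMA.** *Assume the hypotheses of the theorem. Put $L=h+2$ and let $h'\ge h$. Then there exist*

- *a pattern $C$ that is a $\mathrm{poly}(h')$-test for $\mu$,*
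- *a set $V$ of coordinates not fixed by $C$, and*
- *group elements $\xi_1,\dots,\xi_r$, with $0\le r\le h$, and a vector $\omega\in\mathbb R^r$,*

*with the following properties.*

*(a) Let $\delta\in\mathbb Z^r$ and $\|\delta\|_\infty\le L$. The values assigned by $C$ can be changed to other 0–1 values so that $\gamma$ increases by $\sum_j\delta_j\xi_j$ and the increase of $w$ is within $\|\delta\|_1G$ of $\delta\omega$.*

*(b) For each $i\in V$ there is $\pi_i\in\{0,\pm1\}^r$ with $\gamma_i=\sum_j\pi_{ij}\xi_j$ and $|w_i-\pi_i\omega|\le(h+1)G$.*

*(c) With $\mu_C$-probability at least $1-e^{-h'}$, the restriction of $y$ to the complement of $V$ equals a fixed vector.*

*Proof.* Call a family of group elements *dissociated* if its subset sums are distinct. A dissociated subfamily of $\gamma_1,\dots,\gamma_N$ has at most $h$ members. If adjoining an element destroys this property, then that element is a *signed sum* of the family, meaning a combination with coefficients $0,\pm1$. Put

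$$s=2Lh+1,\qquad t=\lceil s\log_2(N+1)\rceil,\qquad \eta=e^{-h'}/N,\qquad \eta'=\eta^{t+2}N^{-s}.$$

*First phase.* Begin with the empty pattern and $r=0$. At each step, let $O$ be the set of unfixed coordinates $i$ for which $\gamma_i$ is not a signed sum of $\xi_1,\dots,\xi_r$. Suppose some $Q\subseteq O$ has $s$ elements and all $2^s$ patterns on $Q$ have $\mu_C$-probability at least $\eta'$.

Remove from $Q$, in succession, $2L$ maximal dissociated subfamilies $Q_1,\dots,Q_{2L}$. Some index $i$ remains. By maximality, for each $l$ there is a vector $\sigma_l\in\{0,\pm1\}^N$, supported on $Q_l$, with $\gamma(\sigma_l)=\gamma_i$.

Let $e_i$ be the $i$th unit vector. Every pattern on $Q$ occurs in the support of $\mu$. Hence each of the vectors $\pm(\sigma_l-e_i)$ can be added to some point of the support to give a point of $F$. Neither addition lowers $w$ by more than $G$, so

$$\Big|\sum_j w_j\sigma_{lj}-w_i\Big|\le G .$$

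Extend $C$ by a pattern on $Q$ to which $\sigma_l$ can be added for $l\le L$, and from which $\sigma_l$ can be subtracted for $l>L$. This is possible because the $Q_l$ are disjoint. Put $\xi_{r+1}=\gamma_i$ and $\omega_{r+1}=w_i$, and increase $r$.

The $\xi_j$ remain dissociated, so this phase has at most $h$ steps. All the vectors $\sigma_l$ from all steps have disjoint supports, which gives (a).

*Second phase.* Keep $O$ fixed from now on. On each $s$-element subset of $O$, choose a pattern of conditional probability less than $\eta'$. Let $\mathcal G\subseteq\{0,1\}^O$ consist of the vectors that avoid all the chosen patterns. The restriction of $y$ to $O$ lies outside $\mathcal G$ with probability at most $N^s\eta'=\eta^{t+2}$.

Sauer's lemma [24] states that a set of 0–1 vectors of length at most $N$ which omits a pattern on every $s$ coordinates has at most $\sum_{j<s}\binom Nj$ members. Thus $|\mathcal G|\le2^t$.

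As long as some coordinate in $O$ takes both values with current conditional probability at least $\eta$, extend $C$ by fixing it. Choose the value that retains at most half of the members of $\mathcal G$ still consistent with $C$. After $t+1$ such steps no member would remain. But the added conditions would have probability at least $\eta^{t+1}>\eta^{t+2}$ under the distribution with which this phase began. Hence there are at most $t$ steps.

The final pattern has width at most $hs+t$ and $\mu$-probability at least $(\eta')^h\eta^t$, so it is a $\mathrm{poly}(h')$-test. Let $V$ consist of the coordinates that take both values with $\mu_C$-probability at least $\eta$. The union bound gives (c).

The set $V$ is disjoint from $O$ and from the fixed coordinates, so the vectors $\pi_i$ exist. For $i\in V$, take a point in the support of $\mu_C$ with $y_i=0$. Change $y_i$ to 1 and apply (a) with $\delta=-\pi_i$. The result lies in $F$, so $w_i-\pi_i\omega+hG\ge-G$. Starting from $y_i=1$ gives the opposite inequality in (b). ∎

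The next two lemmas concern arbitrary vectors $a_1,\dots,a_N\in[-1,1]^r$, where $1\le r\le h$, and an arbitrary distribution $\mu$ on $\{0,1\}^N$. Put $\lambda(y)=\sum_iy_ia_i$ and

$$\theta_y(\beta)=|\beta|+\max_{x\in[0,1]^N}\beta\big(\lambda(x)-\lambda(y)\big).$$

Apart from the term $|\beta|$, this measures how far $\lambda(y)$ can be moved in direction $\beta$ without leaving the image of the cube. Given a reference point $y^*\in\{0,1\}^N$, write $\Delta(y)=\{i:y_i\ne y_i^*\}$. We first find a reference point whose differences from $y$ are controlled by $\theta_y$.

**REFERENCE LEMMA.** *There are a point $y^*$ and a $\mathrm{poly}(h)$-test $\tau$ for $\mu$ such that, with $\mu_\tau$-probability at least $1-e^{-h}$,*

$$\sum_{i\in\Delta(y)}|\beta a_i|\le258\,r\,\theta_y(\beta)\quad\text{for all }\beta.\tag{2}$$

*Proof.* Put $\Lambda=N\sqrt r$, $\varepsilon=1/(64r)$ and $\eta=e^{-h}/2$. We maintain a test $\tau$ and a convex body $W$. Initially $\tau=1$ and $W$ is the unit ball.

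Call $y$ *covered* if $W$ contains $\{\beta:\theta_y(\beta)\le1\}$. Initially all points are covered, and we shall see that some point is covered at every stage. Since $\theta_y(\beta)\le(1+\Lambda)|\beta|$, the body $W$ therefore always contains the ball of radius $1/(1+\Lambda)$ about the origin.

*One round.* Let $\bar\beta$ be the centroid of $W$. Set $y_i^*=1$ exactly when $\bar\beta a_i>0$, and put $c_i=(2y_i^*-1)a_i$. Then $\bar\beta c_i\ge0$, and

$$\theta_y(\beta)=|\beta|+\sum_{i\in\Delta(y)}(\beta c_i)_++\sum_{i\notin\Delta(y)}(\beta c_i)_-.\tag{3}$$

Call $y$ *bad* if it is covered and violates (2). We stop if the bad points have $\mu_\tau$-probability less than $\eta$.

Otherwise choose a $(1/\Lambda)$-net $\mathcal N\subseteq W$ with at most $(1+2\Lambda)^r$ points. A bad $y$ violates (2) at some $\beta$ with $\theta_y(\beta)=1$, and this $\beta$ lies in $W$. By (3), the nearest net point $\beta_0$ satisfies

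$$\sum_{i\in\Delta(y)}(\beta_0c_i)_-\ge256r,\qquad\sum_{i\notin\Delta(y)}(\beta_0c_i)_-\le2.\tag{4}$$

Fix a $\beta_0$ for which the bad points satisfying (4) have probability at least $\eta/|\mathcal N|$. Let $q$ be the distribution on coordinates with $q_i$ proportional to $(\beta_0c_i)_-$. Write $\bar q(y)$ for the $q$-probability of the complement of $\Delta(y)$. The points satisfying (4) have $\bar q(y)\le\varepsilon/2$.

Draw $d$ independent coordinates from $q$, where $d$ will be chosen below. Let $\tau'(y)$ be the probability that at most $3\varepsilon d/4$ of the draws lie outside $\Delta(y)$. This is a test of degree $d$. By Hoeffding's inequality, for $d\ge8/\varepsilon^2$,

$$\tau'(y)\ge\tfrac12\ \text{ if }\bar q(y)\le\varepsilon/2,\qquad\tau'(y)\le e^{-d\varepsilon^2/8}\ \text{ if }\bar q(y)>\varepsilon.\tag{5}$$

Next put $\|c\|_W=\max_{\beta\in W}|\beta c|$ and

$$\phi(\beta)=\sum_{q_i>0}q_i\frac{(\beta c_i)_+}{\|c_i\|_W},\qquad W'=\{\beta\in W:\phi(\beta)\le2\varepsilon\}.$$

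The function $\phi$ is convex and takes values in $[0,1]$ on $W$. The round ends by replacing $\tau$ with $\tau\tau'$ and $W$ with $W'$.

*A covered point with $\bar q(y)\le\varepsilon$ stays covered.* By (4), $\|c_i\|_W\ge(\beta_0c_i)_-\ge q_i/\varepsilon$. For $\beta\in W$, equation (3) therefore gives

$$\theta_y(\beta)\ge\sum_{i\in\Delta(y)}(\beta c_i)_+\ge\frac{\phi(\beta)-\varepsilon}{\varepsilon}.$$

Thus $\theta_y(\beta)\le1$ implies $\beta\in W'$. In particular the bad points satisfying (4) stay covered, as promised.

*The volume decreases.* Let $\beta$ be uniform on $W$. Put $\psi(\beta)=\beta c_i/\|c_i\|_W$, and choose $\beta_1\in W$ with $|\psi(\beta_1)|=1$. The map $\beta\mapsto(\beta_1+r\beta)/(r+1)$ carries $W$ onto a subset of relative volume at least $1/e$. Hence

$$E|\psi|\ge\frac1e\Big(\frac1{r+1}-E|\psi|\Big),$$

so $E|\psi|\ge1/(8r)$. Since $E\psi=\psi(\bar\beta)\ge0$, we have $E\psi_+\ge1/(16r)=4\varepsilon$. It follows that $E\phi\ge4\varepsilon$, so $\phi>2\varepsilon$ with probability at least $2\varepsilon$. Thus $\mathrm{vol}\,W'\le(1-2\varepsilon)\,\mathrm{vol}\,W$.

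*Conclusion.* There are at most $J=32r^2\ln(1+\Lambda)$ rounds, whatever the value of $d$. The final test has degree at most $Jd$ and satisfies $E_\mu\tau\ge\zeta$, where

$$\zeta=\Big(\frac{\eta}{2(1+2\Lambda)^r}\Big)^J .$$

A point that is no longer covered had $\bar q(y)>\varepsilon$ in some round. By (5), such points have $\mu_\tau$-probability at most $e^{-d\varepsilon^2/8}/\zeta$. This is at most $\eta$ for a suitable $d=\mathrm{poly}(h)$. The bad points have probability less than $\eta$, and all remaining points satisfy (2). ∎

We next determine $\lambda(y)$ up to a small multiple of the left side of (2). Since $\Delta(y)$ may be a very small part of the coordinates, inspecting random coordinates will not suffice. We condition instead on a sample drawn from $\Delta(y)$ itself.

**SAMPLING LEMMA.** *For any $y^*$ there are a $\mathrm{poly}(h)$-test $\tau$ for $\mu$, a point $\bar\lambda$, and a norm $\|\cdot\|$ such that, with $\mu_\tau$-probability at least $1-e^{-h}$,*

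$$h\,|\beta(\lambda(y)-\bar\lambda)|\le\|\beta\|\le\sum_{i\in\Delta(y)}|\beta a_i|+\sum_j|\beta_j|\quad\text{for all }\beta.\tag{6}$$

*Proof.* By complementing coordinates and changing signs, we may assume $y^*=0$. Discard the zero vectors $a_i$. Adjoin the $r$ unit vectors, with new indices that belong to every $\Delta(y)$. This translates $\lambda$ and absorbs the last sum in (6) into the preceding one.

Let $\mathcal P$ be the space of positive definite $r\times r$ matrices of determinant 1, with the trace metric. We use the following standard facts [3, Chapter 6].

- The geodesics from $Q$ are $Q^{1/2}e^{tH}Q^{1/2}$, with $H$ symmetric of trace zero. Their speed is the Frobenius norm $\|H\|_F$, and any two points are joined by a unique geodesic segment.
- The distance from $Q$ to the identity is $\rho(Q)=\|\log Q\|_F$.
- The function $\rho^2$ is smooth, its gradient has norm $2\rho$, and its second derivative along any unit speed geodesic is at least 2.

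Put $|a|_Q=|Q^{1/2}a|$. Along a geodesic, $\ln|a|_Q$ is half the logarithm of a nonnegative combination of exponentials, and so is convex. In terms of $H$, its gradient is $\frac12(\hat a\hat a^T-\mathrm{Id}/r)$, where $\hat a=Q^{1/2}a/|a|_Q$. This gradient has norm at most $\frac12$.

*Step 1: a normalization for each $y$.* Let $\kappa=1/(64h^3)$, and let $Q_y$ attain

$$\phi(y)=\min_{Q\in\mathcal P}\Big\{\ln\sum_{i\in\Delta(y)}|a_i|_Q+\kappa\rho(Q)^2\Big\}.$$

Because the unit vectors are present, the sum is at least the square root of the largest eigenvalue of $Q$. Comparison with the identity gives $0\le\phi(y)\le2h$. The eigenvalues of $\log Q_y$ are therefore at most $4h$. They sum to zero, so $\rho(Q_y)\le8h^2$.

For $i\in\Delta(y)$, put

$$B=Q_y^{1/2},\qquad m_y=\sum_{j\in\Delta(y)}|Ba_j|,\qquad q_y(i)=|Ba_i|/m_y,\qquad\hat a_i=Ba_i/|Ba_i| .$$

The gradient vanishes at $Q_y$, so

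$$\Big\|\sum_iq_y(i)\hat a_i\hat a_i^T-\mathrm{Id}/r\Big\|_F=4\kappa\rho(Q_y)\le\frac1{2r}.$$

Using $|b\hat a_i|\ge(b\hat a_i)^2/|b|$ with $b=B^{-1}\beta$, we obtain

$$\sum_{i\in\Delta(y)}|\beta a_i|\ge\frac{m_y|B^{-1}\beta|}{2r}.\tag{7}$$

*Step 2: a normalization for each sample.* For a sequence of indices $I=(i_1,\dots,i_d)$, let $Q_I$ minimize

$$\Phi_I(Q)=\frac1d\sum_{l=1}^d\ln|a_{i_l}|_Q+\kappa\rho(Q)^2 .$$

Let $C_I$ be the pattern requiring all these indices to lie in $\Delta(y)$. Suppose $C_I(y)=1$. Subtracting the vanishing gradient of Step 1, we find that the gradient of $\Phi_I$ at $Q_y$ has norm

$$g=\frac12\Big\|\frac1d\sum_l\hat a_{i_l}\hat a_{i_l}^T-\sum_iq_y(i)\hat a_i\hat a_i^T\Big\|_F .$$

Put $R(y,I)=\Phi_I(Q_y)-\Phi_I(Q_I)$. The second derivative of $\Phi_I$ along unit speed geodesics is at least $2\kappa$, so

$$\mathrm{dist}(Q_I,Q_y)\le\frac g{2\kappa},\qquad0\le R(y,I)\le\frac{g^2}{4\kappa}.\tag{8}$$

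We define two distributions on pairs $(y,I)$. The first, $\Pi$, is proportional to $\mu(y)C_I(y)\exp(d\,\Phi_I(Q_I))$. Under $\Pi$, the conditional distribution of $y$ given $I$ is exactly $\mu_{C_I}$.

Under the second, $\Pi'$, we draw $y$ with probability proportional to $\mu(y)e^{d\phi(y)}$, and then draw $i_1,\dots,i_d$ independently from $q_y$. Since

$$\exp(d\,\Phi_I(Q_y))=e^{d\phi(y)}\prod_lq_y(i_l),$$

the distribution $\Pi$ is proportional to $e^{-dR}\,\Pi'$. By independence, $E_{\Pi'}g^2\le1/(4d)$. Hence (8) and Jensen's inequality give $E_{\Pi'}e^{-dR}\ge e^{-1/(16\kappa)}$. We conclude that, for every $d$,

$$\Pi\le e^{4h^3}\,\Pi'.\tag{9}$$

*Step 3: choice of the sample size.* Put $t=h^{16}$ and $\Psi(d)=\ln E_\mu e^{d\phi}$. The increments $\Psi(jt)-\Psi((j-1)t)$ are nondecreasing and lie in $[0,2ht]$. Hence some $d=jt$, with $1\le j\le2ht$, satisfies

$$\Psi(d+t)+\Psi(d-t)-2\Psi(d)\le1 .$$

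Fix this $d$ and put $\bar\phi=(\Psi(d+t)-\Psi(d-t))/(2t)$. Then $E_{\Pi'}e^{\pm t(\phi-\bar\phi)}\le e^{1/2}$.

Let $\varepsilon=1/(40h^2)$ and $\delta=4\kappa\varepsilon$. Call $(y,I)$ *good* if

$$|\phi(y)-\bar\phi|\le\delta,\qquad2g\le\delta,\qquad\Big|\frac1d\sum_l\hat a_{i_l}-\sum_iq_y(i)\hat a_i\Big|\le\delta .$$

Apply Markov's inequality to the first condition, and Hoeffding's inequality to each entry in the other two. The $\Pi'$-probability of failure is at most

$$4e^{-t\delta}+4r^2e^{-d\delta^2/(2r^2)} .$$

Since $\delta=1/(640h^5)$ and $d\ge h^{16}$, this is at most $e^{-4h^3-2h}$ for large $h$. By (9), the $\Pi$-probability of failure is at most $e^{-2h}$.

*Step 4: good pairs satisfy (6).* Define the following quantities, which depend on $I$ alone:

$$m_I=e^{\bar\phi-\kappa\rho(Q_I)^2},\qquad\bar\lambda=\frac{m_I}d\sum_l\frac{a_{i_l}}{|a_{i_l}|_{Q_I}},\qquad\|\beta\|=\frac{m_I|Q_I^{-1/2}\beta|}{4r}.$$

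For a good pair, (8) gives $\mathrm{dist}(Q_I,Q_y)\le\varepsilon$. The norms $|\cdot|_{Q_I}$ and $|\cdot|_{Q_y}$ thus agree within a factor $e^{\varepsilon/2}$, and so do their duals. Also $\kappa|\rho(Q_I)^2-\rho(Q_y)^2|\le\varepsilon$. Hence $m_I$ agrees with $m_y=e^{\phi(y)-\kappa\rho(Q_y)^2}$ within a factor $e^{2\varepsilon}$.

It follows that $\|\beta\|$ is within a factor 2 of $m_y|B^{-1}\beta|/(4r)$. Together with (7), this gives the second inequality in (6).

For the first, observe that $B\lambda(y)/m_y=\sum_iq_y(i)\hat a_i$. The vector $B\bar\lambda/m_y$ is the average of the $\hat a_{i_l}$, each multiplied by a number within $3\varepsilon$ of 1. Therefore $|B(\lambda(y)-\bar\lambda)|\le4\varepsilon m_y$, and

$$|\beta(\lambda(y)-\bar\lambda)|\le4\varepsilon m_y|B^{-1}\beta|\le32r\varepsilon\|\beta\|\le\|\beta\|/h .$$

*Step 5: choice of the sample.* The sequences $I$ whose conditional probability of failure exceeds $e^{-h}$ have total $\Pi$-probability at most $e^{-h}$. Some other sequence therefore has $\Pi(I)\ge\frac12(N+r)^{-d}$. By (9) and the bounds on $\phi$,

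$$\Pi(I)\le e^{4h^3+2hd}E_\mu C_I .$$

Thus $C_I$ is a $\mathrm{poly}(h)$-test for $\mu$, and it has the required property. ∎

*Proof of the concentration theorem.* Put $T=3h^3$ and $h_1=518(h+1)T$. Let $D_1$ be the bound on the test in the sampling lemma with parameter $h_1$. Let $D_2$ be the bound in the reference lemma with parameter $h_1+D_1$. These bounds do not depend on the distribution or on the vectors, and both are $\mathrm{poly}(h)$.

Apply the absorption lemma with $h'=h_1+D_1+D_2$. Define vectors in $[-1,1]^{r+1}$ by

$$a_i=\Big(\pi_i,\ \frac{w_i-\pi_i\omega}{(h+1)G}\Big)\ \text{ for }i\in V,\qquad a_i=0\ \text{ for }i\notin V .$$

Apply the reference lemma to $\mu_C$ with parameter $h_1+D_1$. Then apply the sampling lemma, with parameter $h_1$, to the resulting distribution and reference point. The product $\tau$ of the three tests is a $\mathrm{poly}(h)$-test for $\mu$.

Let $Y$ consist of the points in the support of $\mu_\tau$ that satisfy (2), satisfy (6) with $h_1$ in place of $h$, and have the fixed restriction of part (c) of the absorption lemma. By (1), $\mu_\tau(Y)\ge1-3e^{-h_1}\ge1-e^{-h}$.

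Take $y,y'\in Y$ and form the integer vector $\tilde y=y+T(y-y')$. It satisfies $\gamma(\tilde y)=\gamma_0$ and agrees with $y$ outside $V$. By (6) and (2), for all $\beta$,

$$\beta\big(\lambda(\tilde y)-\lambda(y)\big)\le\frac{2T}{h_1}\|\beta\|\le\frac{2T}{h_1}\,259(r+1)\,\theta_y(\beta)\le\theta_y(\beta).$$

By the separation theorem, there is $x\in[0,1]^V$ with $|\lambda(x)-\lambda(\tilde y)|\le1$. Replace $x$ by a basic solution with the same value of $\lambda$, and round its at most $r+1$ fractional coordinates. Complete it by the values of $y$ outside $V$. We obtain a 0–1 point $x'$ that satisfies $C$, with

$$\|\lambda(\tilde y)-\lambda(x')\|_\infty\le r+2\le L .$$

Let $\delta\in\mathbb Z^r$ consist of the first $r$ coordinates of $\lambda(\tilde y)-\lambda(x')$. The definition of the $a_i$ gives

$$\gamma_0-\gamma(x')=\sum_j\delta_j\xi_j,\qquad|w(\tilde y)-w(x')-\delta\omega|\le(h+1)LG .$$

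Part (a) of the absorption lemma now converts $x'$ into a point $x''\in F$ with $w(x'')\le w(\tilde y)+(2h+1)LG$. But $w(x'')\ge w(y)-G$, so

$$T\big(w(y')-w(y)\big)\le\big((2h+1)(h+2)+1\big)G\le3h^2G .$$

Thus $w(y')-w(y)\le G/h$ for all $y,y'\in Y$. ∎

## 5. APPLICATION TO ARBITRARY FORMULATIONS

The *type* of a pair $(A,S)$ of subsets of a finite set is the list of the sizes of $A\cap S$, $A\setminus S$, $S\setminus A$ and the complement of $A\cup S$. A *rectangle* is a set of pairs of the form $\mathcal A\times\mathcal S$.

We use Razborov's main lemma [22]. It states that there are constants $\alpha,\sigma\in(0,1)$ such that the following holds for all large $\ell$. If $\nu$ and $\nu'$ are uniform on the pairs of types $(0,\ell,\ell,2\ell-1)$ and $(1,\ell-1,\ell-1,2\ell)$, respectively, then every rectangle $\mathcal R$ satisfies

$$\nu'(\mathcal R)\ge\alpha\,\nu(\mathcal R)-2^{-\sigma\ell}.$$

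Let $n=8\ell$. Let $\nu_0$ be uniform on pairs of type $(2\ell,2\ell,2\ell,2\ell)$, and let $\nu_1$ be uniform on pairs of type $(2\ell+1,2\ell-1,2\ell-1,2\ell+1)$.

**RECTANGLE LEMMA.** *For every rectangle $\mathcal R$ and for $j=0,1$, we have $\nu_{1-j}(\mathcal R)\ge\alpha\,\nu_j(\mathcal R)-2^{-\sigma\ell}$.*

*Proof.* Razborov's inequality remains true when the same nonnegative integer vector is added to both types. Indeed, choose at random which elements supply the added amounts in the four classes, apply the inequality on the remaining elements, and average.

Adding $(2\ell,\ell,\ell,1)$ gives the case $j=0$. Adding $(2\ell-1,\ell+1,\ell+1,0)$ gives the types of $(A,[n]\setminus S)$ under $\nu_1$ and $\nu_0$, in that order. Complementing $S$ preserves rectangles, so the case $j=1$ follows. ∎

*Proof of Theorem 1.* Let $h^K$, with $K\ge1$, be the bound in the concentration theorem. Put

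$$c=\min\Big\{\frac1{4K+4},\frac\sigma{16}\Big\},\qquad\Omega=2^{n^c},\qquad h=\lceil6n^{2c}\rceil,\qquad D=h^K+h .$$

Then $Dh=O(n^{1/2})$.

*Encoding the formulation.* Each slack $-g_i(x^S)$ is an integer between 0 and $2\Omega^3$. Represent each $x_j$ as a sum of $U_j$ binary variables, and each slack as a sum of $\lfloor2\Omega^3\rfloor$ binary variables. This uses $N\le3\Omega^4\le e^h$ variables. A point $y\in\{0,1\}^N$ then represents some $x(y)\in X$ and some $t(y)\ge0$.

Let $y^S$ represent $x^S$ and its slacks, with the $l$th variable for a quantity equal to 1 exactly when that quantity is at least $l$. The map $S\mapsto y^S$ depends on neither the graph nor the multipliers.

*Choosing the graph.* Under both $\nu_0$ and $\nu_1$, the set $A$ is uniform among the sets of size $n/2$. Let $\mu_j^A$ be the distribution of $y^S$ under $\nu_j$, given $A$. Define

$$\varepsilon(A)=\sum_C\ \sum_{j=0,1}\big(\alpha\,\mu_j^A(C)-\mu_{1-j}^A(C)\big)_+ ,$$

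where $C$ runs over the at most $(2N+1)^D$ patterns of width at most $D$.

For each term, apply the rectangle lemma to the sets $A$ that make the term positive and the sets $S$ for which $y^S$ satisfies $C$. This shows that the term has mean at most $2^{-\sigma\ell}$. By Markov's inequality, all but a fraction $2^{-\sigma\ell/2}\le2^{-cn}$ of the sets $A$ satisfy

$$\varepsilon(A)\le2(2N+1)^D2^{-\sigma\ell/2}\le\tfrac12\alpha e^{-D}.$$

The last inequality holds for large $n$ because $Dh=O(n^{1/2})$.

Fix such an $A$, take the objective $f=f_{H_A}$, and put $\mu=\frac12(\mu_0^A+\mu_1^A)$. If $(A,S)$ has type $(n_1,n_2,n_3,n_4)$, then $S$ cuts $n_1n_2+n_3n_4$ edges of $H_A$. Hence $v=-8\ell^2$. The value $f(x^S)$ is $v$ under $\mu_0^A$ and $v+2$ under $\mu_1^A$.

Let $\tau$ be any $D$-test for $\mu$, with means $p_0$ and $p_1$ under $\mu_0^A$ and $\mu_1^A$. Then $\max p_j\ge e^{-D}$. The coefficients of $\tau$ are at most 1, so

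$$\min p_j\ge\alpha\max p_j-\varepsilon(A)\ge\tfrac12\alpha\max p_j .$$

Consequently,

$$\text{under }\mu_\tau,\text{ each of the values }v\text{ and }v+2\text{ has probability at least }\alpha/4.\tag{10}$$

*Bounding the gap.* Let $(u,z)$ be $n^c$-limited, and define

$$\gamma(y)=u\big(Mx(y)+t(y)\big),\qquad\gamma_0=ub,\qquad w(y)=f(x(y))+z\big(g(x(y))+t(y)\big).$$

Each coordinate of $\gamma(y)$ is an integer of absolute value at most $3\Omega^5$. Thus $\gamma$ takes at most $(6\Omega^5+1)^{n^c}\le2^h$ values.

If $y\in F$, then $ug(x(y))=-ut(y)\le0$ and $zt(y)\ge0$, so $w(y)\ge s(u,z)$. Each $y^S$ belongs to $F$, and $w(y^S)=f(x^S)$. The concentration theorem therefore applies to $\mu$ with $G=v+2-s(u,z)$.

It provides a $D$-test under which $w$ lies in an interval of length $G/h$ with probability at least $1-e^{-h}$. For large $n$ we have $e^{-h}<\alpha/4$, so by (10) this interval contains both $v$ and $v+2$. Hence $G\ge2h$, and

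$$v-s(u,z)\ge2h-2\ge n^c .$$ ∎

*Proof of Corollary 1.* For (a), repeat the last step with $\gamma(y)=\chi(Mx(y)+t(y))$ and $\gamma_0=\chi(b)$. Take $G=v+2-\min_Fw$. The infimum in (a) is at most $\min_Fw$.

For (b), each branching condition on $x^S$ fixes at most one coordinate of $y^S$. Some leaf is reached with $\mu$-probability at least $2^{-n^c}$, so its conditions form a pattern $C$ that is an $h$-test for $\mu$.

If this leaf confines $x_j$ to $[l_1,l_2]\subseteq[0,U_j]$, fix the first $l_1$ variables representing $x_j$ at 1, and those after the $l_2$th at 0. Every point in the support of $\mu_C$ has these values, and $x(y)$ now always lies in the box of the leaf. Apply the concentration theorem to $\mu_C$ on the remaining variables. The product of its test with $C$ is a $D$-test for $\mu$, so (10) gives the same conclusion. ∎

*Proof of Corollary 2.* Fiorini et al. [9] construct a face of the traveling salesman polytope on $q=O(n^2)$ cities that maps, by a rational linear map, onto $\mathrm{conv}\{bb^T:b\in\{0,1\}^n\}$. For each $S$, choose a tour in this face that maps to $bb^T$, where $b$ is the incidence vector of $S$.

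The size of the cut is $\sum_{ij\in H}(b_i+b_j-2b_ib_j)$, which is linear in $bb^T$. Pull back its negative, add a sufficiently large linear penalty for leaving the face, and clear denominators. We obtain integer edge costs for which one of the chosen tours is optimal. On the chosen tours, the cost is a constant minus a positive integer multiple of the size of the cut.

After translating and rescaling its objectives, a formulation of the traveling salesman problem is therefore a formulation of maximum cut of the same size. Undoing the scaling multiplies the gap by a positive integer and changes $z$ but not $u$. Theorem 1 gives the result with $c'=c/3$. ∎

## 6. CONCLUSIONS

Surrogate constraints can close gaps that no small linear program closes, and with unrestricted multipliers they close the gap for maximum cut entirely. We have shown that, for maximum cut and the traveling salesman problem, no compact pure integer formulation with fixed constraints obtains this benefit from few surrogate constraints with small multipliers. The lower bounds known for the Lagrangean dual thus have an unconditional counterpart for Glover's composite dual with multiple surrogate constraints.

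The concentration theorem does not depend on the application. It yields a gap for any problem that has two distributions of solutions, with different objective values, that tests cannot separate.

Three questions remain. The constant $c$ from our proof is small, and its best value is unknown. Our gap of $n^c$ is to be compared with an optimal cut of size $n^2/8$, so we have not shown a gap by a constant factor. Finally, Glover observed that a large family of surrogate constraints may be tractable because it decomposes into independent blocks. Theorem 1 covers such a family only when its total number of rows is at most $n^c$.

## NOTES

1. Enlarging $X$ can only lower $s(u,z)$. Theorem 1 therefore also holds when the surrogate problem drops some bounds or integrality conditions. It does not cover a surrogate problem that retains additional structural constraints in $X$.

2. A positive multiple of a row of $u$ gives the same surrogate constraint. Rational multipliers are thus covered whenever each row can be scaled to integers of the stated size.
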